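\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title{Three Prices Can Force an Information Broker\\ to Use Infinitely Many Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An information broker elicits consumers' locations on a Hotelling line and recommends prices to two competing retailers. Chen and Yamashita show that three contracts suffice when there are two retail prices, one retailer is dominant, and consumers are uniform. We give two lower bounds for three retail prices. In the symmetric market with uniform consumers, there is an open set of price triples for which every optimal mechanism has infinitely many thresholds. In the market with a dominant retailer, we construct bounded positive densities for which no exactly obedient finite menu earns more than an uninformative mechanism. Yet a countable menu obtains a share arbitrarily close to one of the extra revenue available to a broker who dictates prices. With two prices, no such gap is possible in that market.
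\end{abstract}

\section{Introduction}

A platform that is barred from tracking consumers has to ask them about their preferences. If it also cannot dictate retail prices, it has to persuade retailers to follow its recommendations. Chen and Yamashita \cite{CY} study a data broker who faces both problems. Retailers choose between two prices, one retailer is dominant, and consumers are uniform on a Hotelling line. The optimal mechanism sorts consumers into at most three groups. Retail competition moves one threshold but leaves the form of the mechanism unchanged.

They leave three extensions open: more prices, non-uniform consumers, and symmetric retailers. It is reasonable to expect that each extension only adds a few thresholds. The consumer's type is one-dimensional, values are linear in the type, and there are finitely many outcomes and finitely many obedience constraints.

We show that this expectation fails with three prices. Theorem \ref{thm:sym} concerns the symmetric market with uniform consumers. For an open set of price triples, no mechanism with finitely many thresholds is optimal.

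Theorem \ref{thm:asym} shows that finite menus need not even approximate the optimum. It keeps the dominant retailer of \cite{CY} and uses a specially constructed density, bounded above and away from zero. Every exactly obedient finite menu earns at most what the broker gets by collecting no information. A countable menu earns almost as much as the broker could earn by setting retail prices itself. In the same market, therefore, competition either removes the broker's entire gain from screening or removes almost none of it, depending on whether the menu must be finite.

The complexity comes from the consumer's freedom to choose a retailer after seeing prices. Obedience is easier to satisfy when some consumers are offered moderate price differences. But a moderate price difference is an option: a consumer with different tastes can take the same contract and buy from the other retailer. Incentive constraints then bind between distant types. With three prices, these links can run through two different price differences, and each threshold gives rise to another.

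\subsection{Related Works}

The model is that of \cite{CY}, whose authors suspect that the symmetric market behaves like a multi-parameter problem. Theorem \ref{thm:sym} establishes one form of this for three prices. The combination of truth-telling and obedience goes back to Myerson \cite{M82}. Bonatti, Dahleh and Horel \cite{BDH} study it for a platform that elicits the types of competing firms. An equal lottery over the two products is the opaque good of Fay and Xie \cite{FX} and Balestrieri, Izmalkov and Leao \cite{BIL}.

Our results also belong to the literature on menu size. With one good and linear values, a posted price is optimal \cite{M81,RZ}. With several goods, optimal menus can be infinite \cite{DDT}, and finite menus can lose almost all revenue \cite{BCKW,HN}. In that setting, however, finite menus approach the optimal revenue whenever values are bounded \cite{HN}. The gap in Theorem \ref{thm:asym} occurs with bounded, one-dimensional types. Lahr, Niemeyer and Pycia \cite{LNP} show that infinite menus are generic in two or more dimensions. Our Lemma \ref{lem:split}, like their argument, inserts an intermediate contract at a second-order cost. Our first-order benefit comes from obedience, and we do not perturb the distribution. In a different, multi-agent problem, Kuwahara \cite{K} shows that an almost-sure capacity constraint can require infinite report spaces.

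The closest work in method is by Devanur, Goldner, Saxena, Schvartzman and Weinberg \cite{DGSSW}. Their buyer has a value and a second, discrete private parameter, and exact optimality can require unbounded or countably infinite menus. We borrow their plan of chaining complementary slackness conditions and then fitting a distribution to the dual solution. We also use the interpretation of dual variables as flows \cite{CDW}. Our dual solution restricts all feasible mechanisms, which is why it yields a gap in approximation.

\section{Preliminaries}

Sellers $S_1$ and $S_2$ have zero costs and sit at the ends of $[0,1]$. A consumer at $x$ values their products at $v_1=V_1-tx$ and $v_2=V_2-t(1-x)$. Each seller chooses a price from $\{L,M,H\}$, where $0<L<M<H$. Put
\[
a=M-L,\qquad b=H-M,\qquad c=a+b.
\]
We write $HL$ for the price pair $(p_1,p_2)=(H,L)$, and similarly for other pairs. Let $\delta=p_1-p_2$.

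In the \emph{symmetric} market, $V_1=V_2=V$. In the \emph{asymmetric} market, $V_1=V$ and $V_2=V-t$. As in \cite{CY}, we assume $V-t>H$ throughout, so every consumer buys. We call $\theta=v_1-v_2$ the consumer's type. Then $v_1=W+\theta/2$ and $v_2=W-\theta/2$. In the symmetric market, $W=V-t/2$ and $\theta\in[-t,t]$. In the asymmetric market, $W=V-t$ and $\theta\in[0,2t]$. Types have density $f$, and $F(I)$ is the mass of a set $I$. A consumer buys from $S_1$ when $\theta\ge\delta$.

A \emph{contract} is a lottery over price pairs together with a fee. A \emph{mechanism} measurably assigns a contract $(\pi_\theta,m_\theta)$ to each report $\theta$. The broker draws a pair from the lottery and tells each seller only its own price.

\textbf{Sellers' Payoff.} Consider the event that $S_i$ is told $X$. The \emph{slack} of the constraint $(i:X\to Y)$ is the seller's expected revenue on this event from charging $X$, minus that from charging $Y$. A mechanism is \emph{obedient} if all slacks are nonnegative. The broker collects the sellers' revenue through participation fees.

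\textbf{Consumer Payoff.} The payoff of type $\sigma$ from the contract of type $\theta$ is
\[
w_\theta(\sigma)=W-m_\theta-\tfrac12\E_{\pi_\theta}[p_1+p_2]+\tfrac12\E_{\pi_\theta}|\sigma-\delta|.
\]
We call this convex function the contract's \emph{curve}. The lottery determines its shape and the fee determines its height. Let $G(\theta)=w_\theta(\theta)$. Incentive compatibility (IC) requires $w_\theta\le G$ for all $\theta$, and individual rationality (IR) requires $G\ge0$.

Under IC, $G$ is convex and $G'=\frac12-q$ almost everywhere, where $q(\theta)=\pi_\theta(\delta>\theta)$ is the probability of buying from $S_2$. Convexity of the curves also gives the following fact:
\begin{equation}\label{eq:flat}
\text{if $G$ is affine on an interval with $\theta$ in its interior, then $w_\theta=G$ on that interval.}
\end{equation}

\textbf{Broker's problem.} A mechanism is \emph{feasible} if it is IC, IR and obedient.\footnote{In \cite{CY}, fees must also be nonnegative. If some type has payoff zero, IC for that type makes every fee positive. This covers every optimal mechanism and the mechanism constructed for Theorem \ref{thm:asym}, so we omit the requirement.} Revenue equals total surplus minus consumer payoffs, which is $W+\Gamma$ with
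\[
\Gamma=\int\big(\theta G'(\theta)-G(\theta)\big)f(\theta)\,d\theta .
\]
The broker maximizes the \emph{gain} $\Gamma$ over feasible mechanisms. Let $\Gamma^{\rm mon}$ be the largest gain under IC and IR alone. This is the benchmark of \cite{CY} in which the broker dictates prices.

\textbf{Thresholds.} A mechanism has $n$ \emph{thresholds} if $G$ is piecewise linear with $n$ kinks. If there is no such $n$, then $q$ takes infinitely many values, and we say that the mechanism has infinitely many thresholds. A finite menu has finitely many thresholds, because $G$ is then a maximum of finitely many affine functions.

The following routine lemma is proved in the Appendix.

\begin{lemma}\label{lem:compact}
Let $f_j\to f$ in $L^1$, and take IC and IR mechanisms whose gains under $f_j$ are bounded below. Along a subsequence, their payoff functions converge uniformly to that of an IC and IR mechanism. Its gain and slacks under $f$ are the limits of their gains and slacks.
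\end{lemma}

\section{Three Prices and Competition}

\subsection{Symmetric Hotelling}

\begin{theorem}\label{thm:sym}
Consider the symmetric market with $t=1$ and uniform consumers. There is a neighborhood of $(L,M,H)=(0.84,\,1.2,\,1.4)$ such that, for every price triple in it with $2bM>L-a$, an optimal mechanism exists and every optimal mechanism has infinitely many thresholds.
\end{theorem}

The theorem applies, for example, to $(0.84,\,1.2,\,1.4+\zeta)$ for all small $\zeta>0$. Without obedience, the optimum in this market has two thresholds: types with $|\theta|<1/2$ receive an equal lottery over the products, and all others buy their preferred product. The infinite menu is thus caused by retail competition.

\subsection{Asymmetric Hotelling}

In the asymmetric market, the \emph{uninformative mechanism} always recommends $LL$ and charges the fee $W-L$. Its gain is zero.

\begin{theorem}\label{thm:asym}
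Consider the asymmetric market with $t=100$ and $(L,M,H)=(54,155,255)$. For every $\eta>0$ there is a density on $[0,200]$, bounded above and away from zero, with the following properties.
\begin{enumerate}
\item[(i)] The uninformative mechanism is feasible. Every feasible mechanism with finitely many thresholds has $q=0$ almost everywhere and $\Gamma\le0$.
\item[(ii)] Some feasible mechanism with countably many contracts has $\Gamma\ge(1-\eta)\Gamma^{\rm mon}$ and $\Gamma>8$.
\end{enumerate}
\end{theorem}

Whenever the uninformative mechanism is feasible, the best finite-menu gain and the optimal gain both lie in $[0,\Gamma^{\rm mon}]$. The theorem shows that they can be at opposite ends of this interval, up to $\eta$.

\subsection{Idea of the proofs}

A contract's curve bends at the price differences in its lottery. A curve with one bend can touch $G$ twice, at the intended type and at a type on the other side of the bend. The second contact limits the probability of that price difference.

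In the symmetric market, the broker wants to use the pair $MH$ for consumers who prefer $S_1$, because it relaxes a binding obedience constraint. At a kink of $G$, the largest admissible probability of $MH$ is a concave function of the contract's slope. At the innermost kink it is not affine. Splitting that kink in two therefore yields a first-order gain in obedience at a second-order cost in revenue.

In the asymmetric market, we find a positive combination of obedience slacks that IC forces to be nonpositive. Feasibility then forces a chain of IC constraints to bind. Contracts for low types bend at $a$, and contracts for high types bend at $b$. If $G$ has finitely many pieces, two of them must eventually cross at both $a$ and $b$, and so coincide. The chain spreads this line over the whole market. An infinite sequence of distinct lines can satisfy every link.

\subsection{Welfare effects of finite menus}

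In \cite{CY}, competition limits the distortion that the broker introduces under privacy protection. In the market of Theorem \ref{thm:asym}, the strength of this effect depends on the permitted menus. Any finite cap on the number of contracts, however large, makes the allocation efficient. Without a cap, the optimal allocation is inefficient, since a positive gain requires $q>0$ on a set of positive mass. Removing the cap lowers total surplus and raises revenue by more than $8$, so it lowers consumer surplus by more than $8$.

\section{Discussions}\label{sec:disc}

The proofs for this section are in the Appendix.

\paragraph{Further Considerations on Robustness.} Theorem \ref{thm:asym} uses a tailored density and exact obedience. For any fixed number of thresholds, the gap survives small changes in both. The optimal revenue itself is discontinuous at that density.

\begin{corollary}\label{cor:robust}
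Take the market and a density $f$ constructed for Theorem \ref{thm:asym}.
\begin{enumerate}
\item[(i)] For every $n\ge1$ there are $\tau>0$ and a nonempty $L^1$-open set of densities on which the optimal gain exceeds $8$, while every IC and IR mechanism with at most $n$ thresholds and all slacks at least $-\tau$ has gain below $1/n$.
\item[(ii)] There are densities arbitrarily close to $f$ in the supremum norm whose optimal gain is zero.
\end{enumerate}
\end{corollary}

The open set in (i) contains smooth positive densities. Both it and $\tau$ depend on $n$.

\paragraph{Further Considerations on the Number of Prices.} Three is the smallest number of prices for which the gap can occur in the asymmetric market.

\begin{proposition}\label{prop:two}
In the asymmetric market with two prices and any density, for every $n\ge1$ some feasible mechanism with at most $n+2$ contracts is within $2t/n$ of the optimal revenue.
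\end{proposition}

Our results do not cover three prices in the asymmetric market with uniform consumers. We also leave open whether a finite price set can force uncountably many contracts.

\section{Proof of Theorem \ref{thm:sym}}

At the base prices, $a=0.36$, $b=0.2$, $c=0.56$ and $bM/(L-a)=1/2$. We consider nearby prices with
\[
d:=\frac{bM}{L-a}-\frac12>0 .
\]
All limits in this section are taken as such prices tend to the base prices. Note that $G$ has slope $\frac12$ above $c$ and slope $-\frac12$ below $-c$ in every IC mechanism.

\subsection{A Relaxed Problem}

The mirror image of a mechanism exchanges the sellers and replaces $\theta$ by $-\theta$. Averaging the lotteries and fees of a mechanism with those of its mirror image preserves feasibility, the gain, and finiteness of the number of thresholds. We therefore work with symmetric mechanisms and describe them for $\theta>0$.

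Write $g=G'\in[0,\frac12]$, $G^*(\theta)=\frac12(|\theta|-\frac12)_+$ and $g^*=(G^*)'$. Integration by parts gives
\begin{equation}\label{eq:gain}
\Gamma=\int_0^1(2\theta-1)g\,d\theta-G(0)=\frac18-G(0)-\int_0^1|2\theta-1|\,|g-g^*|\,d\theta .
\end{equation}

By symmetry, twice a seller's slack for $X\to Y$ equals the integral over $(0,1)$ of the sum of both sellers' contributions. For $L\to M$, write this quantity as $S=\int_0^1B(\theta)\,d\theta$. Here $B(\theta)$ is linear in $\pi_\theta$ with bounded coefficients. We need two cases.
\begin{itemize}
\item Suppose $\theta>a$. When told $L$, seller $S_1$ makes the sale at both $L$ and $M$. Seller $S_2$ sells only under $HL$, and never sells at $M$. Hence
\begin{equation}\label{eq:B}
B(\theta)=L\,q(\theta)-a\,\pi_\theta(p_1=L).
\end{equation}
\item Call the equal lottery over $HL$ and $LH$ \emph{opaque}. It gives $B=-a$ on $(0,b)$ and $B=(L-a)/2$ on $(b,c)$.
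\end{itemize}
If $G=0$ on $[-r,r]$ with $r>a$, then every type in $(-r,r)$ receives the opaque lottery, by \eqref{eq:flat}.

The \emph{relaxed problem} maximizes $\Gamma$ over symmetric IC and IR mechanisms subject only to $S\ge0$.

\begin{lemma}\label{lem:mult}
The relaxed problem has a solution. There is $\nu\in(0,4d/(L-a)]$ such that every solution maximizes $\Gamma+\nu S$ over symmetric IC and IR mechanisms. Every solution has $G(0)=0$. Uniformly over solutions, $G\to G^*$ uniformly, and $q\to0$ uniformly on $[\xi',1]$ for each fixed $\xi'>\frac12$.
\end{lemma}

\begin{proof}
For $r\in(a,c)$, give the opaque lottery to types $|\theta|<r$ and $HH$ to the others, with $G=\frac12(|\theta|-r)_+$. This mechanism is IC and IR, and
\[
\Gamma=\tfrac18-\tfrac12\big(r-\tfrac12\big)^2,\qquad S=\tfrac12(L-a)\big(r-\tfrac12-d\big).
\]
Taking $r=\frac12+d$ shows that the relaxed value is at least $\frac18-\frac{d^2}2$. Lemma \ref{lem:compact} and symmetrization give a solution. It has $G(0)=0$, since otherwise all fees could be raised. The convergence claims follow from \eqref{eq:gain} and the monotonicity of $g$.

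The functions $\Gamma$ and $S$ are affine on a convex set, and $r=\frac12+2d$ gives $S>0$. The Lagrange multiplier theorem \cite[\S8.3]{Lu} therefore gives $\nu\ge0$ such that the supremum of $\Gamma+\nu S$ equals the relaxed value and is attained at every solution. Evaluating at $r=\frac12+2d$ gives $\frac18\ge\frac18-2d^2+\frac12\nu(L-a)d$, which is the upper bound on $\nu$.

If $\nu=0$, a solution has $G=G^*$. Its lottery is opaque below $\frac12$, and $B\le0$ above $\frac12$ by \eqref{eq:B}. Then $S\le-\frac12(L-a)d<0$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:pool}
Fix $\xi\in(0.36,\frac12)$. For prices close enough to the base prices, every relaxed solution has $G=0$ on $[-\xi,\xi]$.
\end{lemma}

\begin{proof}
Let $D=G(\xi)=\int_0^\xi g$. Give types $|\theta|<\xi$ the opaque lottery with payoff zero, and raise all other fees by $D$. The new mechanism is IC and IR, with payoff function $(G-D)_+$. By \eqref{eq:gain}, its gain is higher by at least $(1-2\xi)D$.

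We bound the change in $S$. For $\theta\in(0,\xi)$, the old curve satisfies $-g(\theta)\le w_\theta\le D$ on $[-\xi,\xi]$, by convexity and IC. Its slope is $\frac12-\pi_\theta(HL)$ on $(a,\xi)$ and $\pi_\theta(LH)-\frac12$ on $(-\xi,-a)$. Thus
\[
\min\{\pi_\theta(HL),\pi_\theta(LH)\}\ge\frac12-\frac{D+g(\theta)}{\xi-a}.
\]
The total variation distance from $\pi_\theta$ to the opaque lottery therefore integrates over $(0,\xi)$ to at most $3D/(\xi-a)$. So $S$ changes by $O(D)$, and $\Gamma+\nu S$ rises by at least $(1-2\xi-O(\nu))D$. Since $\nu\to0$, optimality forces $D=0$.
\end{proof}

\begin{lemma}\label{lem:exact}
For prices close enough to the base prices, some feasible mechanism attains the relaxed value.
\end{lemma}

\begin{proof}
Fix $\xi<\frac12<\xi'$, both close to $\frac12$, and take a relaxed solution. Change its lotteries as follows, adjusting fees to keep $G$ unchanged.
\begin{itemize}
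\item Types $\theta\ge c$ receive $HH$.
\item Types $\theta\in(\xi',c)$ receive $HL$, $MH$ and $ML$ with probabilities $q$, $\frac23(1-q)$ and $\frac13(1-q)$, where $q=q(\theta)$.
\end{itemize}
The gain is unchanged, and $S$ does not fall, by \eqref{eq:B}.

We check IC. For $\theta\ge c$, the new curve is the maximum of a supporting line of $G$ and its mirror image. For $\theta\in(\xi',c)$, the new curve is a supporting line of $G$ on $[\xi,c]$ and is parallel to $G$ above $c$. On $[-1,-\xi]$ it converges, uniformly in $\theta$ and $\sigma$, to
\[
\tfrac12\big(|\sigma|-\tfrac12\big)+\tfrac13(a-2b)\le G^*(\sigma)-\tfrac1{75}.
\]
So it lies below $G$ there. It is then nonpositive at $\pm\xi$, and hence on $[-\xi,\xi]$ by convexity.

It remains to check the other five obedience constraints. Up to an error $O(\xi'-\xi)+o(1)$, their doubled slacks are those obtained from the opaque lottery on $(0,\frac12)$, the lottery $\frac23MH+\frac13ML$ on $(\frac12,c)$, and $HH$ on $(c,1)$:
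\[
\begin{array}{lll}
L\to H: & L/2-H/4 &=0.07,\\
M\to L: & a(c-\frac12) &=0.0216,\\
M\to H: & \frac13(M-2b)(c-\frac12) &=0.016,\\
H\to L: & c(1-c)-L/4 &=0.0364,\\
H\to M: & b(1-c)-\frac12M(\frac12-a) &=0.004.
\end{array}
\]
All five are positive. Choose $\xi'-\xi$ small first, and then the neighborhood of prices.
\end{proof}

\subsection{Splitting the Innermost Threshold}

\begin{lemma}\label{lem:split}
For prices close enough to the base prices, no relaxed solution has finitely many thresholds.
\end{lemma}

\begin{proof}
Let $r$ be the largest zero of $G$. Lemmas \ref{lem:mult} and \ref{lem:pool} give $a<r<c$. Suppose that $G$ has constant slope $\mu\in(0,\frac12]$ on $(r,r+e)$, where $r+e<c$.

Put $y(\theta)=\frac12-\pi_\theta(p_1=L)$. On $(a,c)$, equation \eqref{eq:B} becomes
\begin{equation}\label{eq:By}
B=\tfrac12(L-a)-Lg+ay.
\end{equation}
On $(a,r)$ the lottery is opaque, so $y=0$. Now take $\theta\in(r,r+e)$. Every pair with $\delta<-b$ has $p_1=L$, so $w_\theta$ has slope at most $-y(\theta)$ to the left of $-b$. By convexity, $w_\theta(-b)\ge-\mu(r+b)$. IC for type $-(r+e)$ gives $\mu e\ge-\mu(r+b)+y(\theta)(r+e-b)$. Hence
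\begin{equation}\label{eq:y}
y(\theta)\le\frac{\mu}{\bar\rho},\qquad\text{where }\ \bar\rho=\frac{r+e-b}{r+e+b}.
\end{equation}

Since $b>0$, we can choose $\rho$ with $\frac{r-b}{r+b}<\rho<\bar\rho$. Consider the lottery that gives $HL$, $LH$ and $MH$ the probabilities
\[
\tfrac12-\rho\mu,\qquad\tfrac12-\mu,\qquad(1+\rho)\mu .
\]
It has $y=\mu$. Its curve has slope $\rho\mu$ on $(-b,c)$ and slope $-\mu$ on $(-c,-b)$. For small $\tau>0$, set the fee so that the curve on $[-b,c]$ is
\[
N(\sigma)=\rho\mu(\sigma-r)+\rho(1-\rho)\mu\tau .
\]
The line $N$ exceeds $G$ exactly on $J=(r-(1-\rho)\tau,\ r+\rho\tau)$. By the choice of $\rho$, we have $N(-b)<-\mu(r-b)$ for small $\tau$. On $[-c,-b]$ the curve therefore lies below the supporting line $\mu(-\sigma-r)$ of $G$. Beyond $\pm c$ it is parallel to $G$.

Thus the new curve exceeds $G$ only on $J$. Assigning this contract to $J$ and its mirror image to $-J$ preserves IC and IR. The payoff function rises by $O(\tau)$ on intervals of length $\tau$, so \eqref{eq:gain} and integration by parts show that $\Gamma$ changes by $O(\tau^2)$. The integral $\int_Jg$ is unchanged. By \eqref{eq:By} and \eqref{eq:y}, $S$ rises by at least $a\mu\tau(1-\rho/\bar\rho)$. Since $\nu>0$, the value of $\Gamma+\nu S$ strictly rises for small $\tau$. This contradicts Lemma \ref{lem:mult}.
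\end{proof}

The symmetrization of any feasible mechanism is admissible in the relaxed problem. By Lemma \ref{lem:exact}, the broker's optimum exists and equals the relaxed value. An optimal mechanism with finitely many thresholds would thus give a relaxed solution with finitely many thresholds, contradicting Lemma \ref{lem:split}. This proves Theorem \ref{thm:sym}.\qed

\section{Proof of Theorem \ref{thm:asym}}

Here $b=100$, $a=101$, $c=201$, and types lie in $[0,200]$. We allow $f$ to have any total mass and normalize it at the end.

Set $u(\sigma)=G(\sigma)-\sigma/2$ and $u_\theta(\sigma)=w_\theta(\sigma)-\sigma/2$, and now call $u_\theta$ the curve. Let $y,z,h$ be the probabilities of $HM,ML,HL$ in $\pi_\theta$. These are the only pairs with $\delta>0$, so
\begin{equation}\label{eq:curve}
u_\theta(\sigma)=\text{constant}+y\,(b-\sigma)_++z\,(a-\sigma)_+-h\sigma .
\end{equation}
IC says that $u_\theta\le u$, and it implies $u'=-q$ almost everywhere.

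\subsection{Combining the Obedience Constraints}

Call $[0,b)$, $[b,a)$ and $[a,200]$ segments 1, 2 and 3. Let $[XY]=\int\pi_\theta(XY)f\,d\theta$. Subscripts restrict the integral to the listed segments.

Seller $S_2$ never sells at $H$, and would sell to everyone at $L$ against $H$. Obedience therefore requires $[HH]=0$. Let $\Sigma=[ML]_3+[MM]+[MH]$ be the sales of $S_1$ at $M$. Five of the obedience constraints are then
\begin{equation}\label{eq:five}
\begin{array}{lrcl}
(1:M\to L)& a\Sigma&\ge& L[ML]_{12},\\
(1:M\to H)& H([ML]_3+[MM]_1)&\ge& b\Sigma,\\
(2:M\to L)& a[HM]_1&\ge& L([HM]_{23}+[MM]_{12}),\\
(1:H\to M)& b[HM]_{23}&\ge& M([HM]_1+[HL]_3),\\
(1:H\to L)& c[HM]_{23}&\ge& L([HM]_1+[HL]).
\end{array}
\end{equation}
Put $k=aH/(bL)=4.7694\ldots$ and define
\begin{align*}
X_1&=k\big(\tfrac aL[HM]_1-[HM]_{23}+[ML]_3\big)-[ML]_{12},\\
X_2&=\tfrac bM[HM]_{23}-[HM]_1-[HL]_3,\\
X_3&=\tfrac cL[HM]_{23}-[HM]_1-[HL].
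\end{align*}
The first three constraints imply $X_1\ge0$. The last two are $X_2\ge0$ and $X_3\ge0$.

For small $\eps>0$, set
\[
\kappa=k\Big(1+\frac\eps a\Big),\qquad
\gamma=\frac{\kappa}{k}\Big(\frac{cM}b-\frac{a^2}L\Big)-\frac{b+\eps}k,\qquad
\beta=b+\eps+\frac{\kappa a^2}L-\gamma,\qquad s=\gamma-\eps .
\]
All limits below are as $\eps\to0$. We have $s\to s_0=101.6757\ldots>a$, and $\beta,\gamma>0$. Using the identity $c/L-b/M=kb/M$, we obtain
\begin{equation}\label{eq:sum}
(a+\eps)X_1+\beta X_2+\gamma X_3=\int Bf\,d\theta,
\end{equation}
where now
\[
B(\theta)=\begin{cases}
-(b+\eps)y-(a+\eps)z-(s+\eps)h,&\theta<b,\\
\kappa by-(a+\eps)z-(s+\eps)h,&b\le\theta<a,\\
\kappa by+\kappa az-(\beta+\gamma)h,&\theta\ge a.
\end{cases}
\]
Thus every obedient mechanism has $\int Bf\ge0$. We next choose $f$ so that every IC mechanism has $\int Bf\le0$.

\subsection{Construction of the Density}

Define
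\[
\ell_0=0,\qquad\ell_n=\tfrac{11}5\eps-2^{-n}\eps^2\quad(n\ge1),\qquad r_n=s-(1-2^{-n})\eps^2\quad(n\ge0).
\]
Then $\ell_n\uparrow\ell_\infty<b$ and $r_n\downarrow r_\infty>a$. For $n\ge0$, let $I_n=[\ell_n,\ell_{n+1})$ and $J_n=[r_{n+1},r_n)$. Call $[\ell_\infty,r_\infty]$ the \emph{pool} and $[r_1,200]$ the \emph{top group}.

For $\theta<a$ we choose a higher type $\theta^+$, and for $\theta\ge b$ a lower type $\theta^-$. These types will be indifferent between their own contracts and that of $\theta$:
\[
\theta^+=\begin{cases}s,&\theta\in I_0,\\ r_{n-1},&\theta\in I_n,\ n\ge1,\\ r_\infty,&\theta\in[\ell_\infty,a),\end{cases}
\qquad
\theta^-=\begin{cases}\ell_\infty,&\theta\in[b,r_\infty],\\ \ell_n,&\theta\in J_n,\ n\ge0,\\ 0,&\theta\in[s,200].\end{cases}
\]
Let $\varphi=(s-a)/(\theta^+-a)\ge1$ for $\theta<a$, and $\psi=\kappa b/(b-\theta^-)\ge\kappa$ for $\theta\ge b$. Each weight, and any term it multiplies, is zero elsewhere. Define
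\[
v(\theta)=\begin{cases}
a+\eps-(a-\theta)\varphi+(\theta-\theta^-)\psi,&\theta<a,\\
\beta+\gamma+(\theta-\theta^-)\psi,&a\le\theta<r_1,\\
\kappa(200-\theta),&\theta\ge r_1.
\end{cases}
\]
Since $\varphi=1+O(\eps^2)$ below $a$, we have $\frac12(\theta+\eps)\le v\le\theta+\eps$ on $[0,b)$. On $[b,s]$, the function $v$ lies between positive constants independent of $\eps$.

For Lipschitz $u$, put
\[
\D u(\theta)=v(\theta)u'(\theta)+\varphi\cdot\big(u(\theta^+)-u(\theta)\big)+\psi\cdot\big(u(\theta^-)-u(\theta)\big).
\]
For an IC mechanism, substituting \eqref{eq:curve} and $u'=-q$ gives, almost everywhere,
\begin{equation}\label{eq:key}
\D u-B=\varphi\cdot(u-u_\theta)(\theta^+)+\psi\cdot(u-u_\theta)(\theta^-)+
\begin{cases}
(\varphi-1)(a-b)\,y,&\theta<b,\\
0,&b\le\theta<a,\\
(\psi-\kappa)(a-b)\,z,&a\le\theta<r_1,\\
\big(\beta+\gamma+\kappa(2\theta-200)\big)h,&\theta\ge r_1.
\end{cases}
\end{equation}
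Every term on the right is nonnegative.

\begin{lemma}\label{lem:density}
For small $\eps$ there is an $f$, bounded above and away from zero, such that $\int(\D u)f=0$ for every Lipschitz $u$. Moreover,
\[
F(I_0)\to\tfrac{11}{16},\qquad F([\ell_\infty,b))\to\tfrac5{16},\qquad F([s,200])=1/\kappa,
\]
and the remaining types have mass $O(\eps)$. The function $f$ is constant on $[s,200]$, and $f(\theta)=O\big(\eps/(\theta+\eps)^2\big)$ on $[0,b)$.
\end{lemma}

\begin{proof}
Consider a particle that starts at $0$ and moves to the right. At position $\theta$ it jumps to $\theta^+$ at rate $\varphi/v$ per unit length, and to $\theta^-$ at rate $\psi/v$. It stops on reaching $s$. Call each stretch without jumps a \emph{run}.

For fixed $\eps$ the rates are bounded, so each run reaches $s$ with probability bounded away from zero. The number of runs therefore has finite mean. Let $N(\theta)$ be the expected number of runs that cover $\theta$. It is bounded above and away from zero on $[0,s)$. Define
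\[
f=N/v\ \text{ on }[0,s),\qquad f=\frac1{\kappa(200-s)}\ \text{ on }[s,200].
\]

The expected numbers of right and left jumps from $d\theta$ are $\varphi f\,d\theta$ and $\psi f\,d\theta$. Summing the increments of $u$ along the path and taking expectations gives $\int_0^s(\D u)f=u(s)-u(0)$. Also,
\[
\int_s^{200}(\D u)f=\frac1{200-s}\int_s^{200}\Big(\big((200-\theta)u(\theta)\big)'+u(0)\Big)d\theta=u(0)-u(s).
\]
The two integrals add to zero.

We now estimate the masses. On $[0,b)$ the jump rate is at least $1/(\theta+\eps)$. A run that starts in $[0,\ell_\infty]$ thus covers $\theta\le b$ with probability at most $4\eps/(\theta+\eps)$. A run that follows a right jump starts within $\eps^2$ of $s$, so it ends in a jump with probability $O(\eps^2)$. Hence, from the start or after any left jump, with probability $1-O(\eps)$ the particle makes exactly one more jump, to the right.

It follows that the expected number of left jumps is $O(\eps)$. Two right jumps are never consecutive, so the expected number of right jumps is $1+O(\eps)$. Since $\psi\ge1$ on $[b,s)$ and $\varphi=1+O(\eps^2)$ on $[0,a)$, we get $F([b,s))=O(\eps)$ and $F([0,b))=1+O(\eps)$.

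A run that covers $\theta<b$ is the first run or follows a left jump. So $N(\theta)=O(\eps/(\theta+\eps))$, which gives the stated bound on $f$ and $F([\ell_1,\ell_\infty))=O(\eps)$. Finally, on $I_0$ we have $\varphi=1$ and $v=\theta+\eps$, and all runs there start at $0$. Thus $f=(1+O(\eps))\,\eps/(\theta+\eps)^2$ on $I_0$, and $F(I_0)=(1+O(\eps))\,\ell_1/(\ell_1+\eps)\to11/16$.
\end{proof}

\subsection{Mechanisms with Finitely Many Thresholds}

We prove part (i). The share of types above $a$ tends to $1/(k+1)<L/M$. So $S_1$ does not gain by deviating from $LL$ to $M$. No other deviation from $LL$ makes a sale, and the uninformative mechanism is feasible.

Take any feasible mechanism. By \eqref{eq:sum} and Lemma \ref{lem:density}, $\int(\D u-B)f\le0$. Every term in \eqref{eq:key} must therefore vanish almost everywhere. Almost every type is thus \emph{tight}, meaning that:
\begin{itemize}
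\item its curve touches $u$ at $\theta^+$ and at $\theta^-$, whenever these are defined;
\item $y=0$ if $\theta\in I_n$ with $n\ge2$, and $z=0$ if $\theta\in J_n$ with $n\ge1$;
\item $q=h=0$ if $\theta\ge r_1$.
\end{itemize}

Suppose there are finitely many thresholds. Then, for some $n\ge2$, the function $u$ equals a line $P$ on $[\ell_{n-1},\ell_\infty]$ and a line $Q$ on $[r_\infty,r_{n-2}]$.

The curve of a tight type $\theta\in I_n$ can bend only at $a$. It lies below $u$ and touches it at $\theta$ and $r_{n-1}$, which are interior points of these two intervals. Its two pieces are therefore $P$ and $Q$, so $P(a)=Q(a)$. The curve of a tight type $\theta\in J_n$ can bend only at $b$, and touches $u$ at $\ell_n$ and $\theta$. The same reasoning gives $P(b)=Q(b)$. Since $a\ne b$, we have $P=Q$. By convexity, $u=P$ on $[\ell_n,r_n]$.

We extend this interval by downward induction. Suppose $u=P$ on $[\ell_j,r_j]$ for some $j\ge1$. By \eqref{eq:flat}, a tight type in the interior of $I_j$ has a curve equal to $P$ on this interval. The interval contains $a$ and $b$ in its interior, so the curve equals $P$ everywhere. It touches $u$ at $r_{j-1}$, and hence $u=P$ on $[\ell_j,r_{j-1}]$. In the same way, a tight type in the interior of $J_{j-1}$ has curve $P$ and touches $u$ at $\ell_{j-1}$. Thus $u=P$ on $[\ell_{j-1},r_{j-1}]$.

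We conclude that $u=P$ on $[0,s]$. Since $q=0$ almost everywhere on $[r_1,200]$ and $r_1<s$, the function $u$ is constant. Hence $q=0$ almost everywhere and $\theta G'-G=-G(0)\le0$. This proves part (i).

\subsection{A Countable Menu}\label{sec:menu}

We prove part (ii) by constructing the curves, completing the lotteries, and computing the gain.

\textbf{Curves.} Start with the lines $P_1(\sigma)=a-\sigma$ and $Q_0=0$. For $n\ge1$, define the lines $Q_n$ and $P_{n+1}$ by
\[
Q_n(b)=P_n(b),\quad Q_n(r_n)=Q_{n-1}(r_n),\qquad
P_{n+1}(\ell_{n+1})=P_n(\ell_{n+1}),\quad P_{n+1}(a)=Q_n(a).
\]
Thus $Q_n$ is the chord of $\max\{P_n,Q_{n-1}\}$ over $[b,r_n]$, and $P_{n+1}$ is the chord of $\max\{P_n,Q_n\}$ over $[\ell_{n+1},a]$. By induction,
\[
P_n'<P_{n+1}'<Q_n'<Q_{n-1}',\qquad Q_n'-P_n'=\frac{r_n-a}{r_n-b}\,(Q_{n-1}'-P_n').
\]
The fraction is below $\frac12$, so both sequences converge to one line $C$.

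Let $u$ equal $P_n$ on $I_n$ and $Q_n$ on $J_n$ for $n\ge1$, $C$ on the pool, and $Q_0$ on the top group. This function is continuous and convex on $[\ell_1,200]$, with slopes in $[-1,0]$. Consequently $C'\to-a/s_0$. Multiply $u$ and all the lines by a common factor, and add a common constant, so that $C(\sigma)=-\sigma/2$. Keep the same names. The factor tends to $s_0/(2a)<0.51$, and the constant line $Q_0$ tends to $-s_0/2$.

Assign the curve $\max\{P_n,Q_{n-1}\}$ to $I_n$ and $\max\{P_n,Q_n\}$ to $J_n$, for $n\ge1$. Assign $C$ to the pool. These curves have the form \eqref{eq:curve} with $y+z+h<0.51$. Assign to $I_0$ and to the top group, respectively, the curves
\[
U_i(\sigma)=Q_0+y_i(b-\sigma)_++z_i(a-\sigma)_+,\qquad i=0,1.
\]
We choose $y_0$ and $y_1$ below. The numbers $z_0$ and $z_1$ are determined by $U_0(\ell_1)=P_1(\ell_1)$ and $U_1(0)=U_0(0)$. Extend $u$ to $I_0$ by $U_0$.

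Suppose that $0\le y_0\le y_1$ and $z_0,z_1\ge0$. The convex function $U_0$ agrees with $P_1$ at $\ell_1$ and $a$. It therefore lies above $P_1$ on $I_0$ and below it on $[\ell_1,a]$. So $u$ is convex on $[0,200]$ and $U_0\le u$. Also,
\[
U_1(\sigma)-U_0(\sigma)=(y_1-y_0)\big((b-\sigma)_+-\tfrac ba(a-\sigma)_+\big)\le0 .
\]
All other curves are maxima of supporting lines of $u$. Hence IC holds. IR holds because $u\ge C$, and $G=0$ on the pool. By construction every term in \eqref{eq:key} vanishes, so
\begin{equation}\label{eq:zero}
(a+\eps)X_1+\beta X_2+\gamma X_3=0 .
\end{equation}

\textbf{Obedience.} The probabilities of $HL$ do not depend on $y_0$ or $y_1$. Choose $y_1$, and then $y_0$, so that
\[
[HM]_{23}=\frac M{kb}[HL]_{12},\qquad[HM]_1=\frac bM[HM]_{23}-[HL]_3 .
\]
These equations say that $X_2=X_3=0$. Lemma \ref{lem:density} gives $[HL]_{12}\to5/32$ and $[HL]_3\to0$. Therefore
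\[
y_0\to\frac5{22k},\qquad y_1\to\frac{5M}{32b},\qquad by_i+az_i\to\frac{s_0}2 .
\]
Add $MM$ to the lottery of $I_0$ and to that of the top group, with probabilities chosen so that
\begin{equation}\label{eq:MM}
[MM]_1=\frac aL[HM]_1-[HM]_{23},\qquad[MM]_3=\frac Mb\big([ML]_3+[MM]_1\big).
\end{equation}
In every contract, put the remaining probability on $LL$. Both pairs have $\delta=0$, so suitable fees produce the curves specified above. The limiting masses and probabilities, rounded to four decimals, are as follows.
\begin{center}
\begin{tabular}{lcccccc}
\toprule
Types&Mass&$HM$&$ML$&$HL$&$MM$&$LL$\\
\midrule
$I_0$&$11/16$&0.0477&0.4562&0&0.0153&0.4809\\
Pool&$5/16$&0&0&0.5&0&0.5\\
Top group&$1/k$&0.2422&0.2636&0&0.4861&0.0082\\
\bottomrule
\end{tabular}
\end{center}
For small $\eps$, all lotteries are therefore valid, with $0<y_0<y_1$ and $z_0,z_1>0$. Equation \eqref{eq:zero} now gives $X_1=0$. Together with \eqref{eq:MM}, this shows that all five constraints in \eqref{eq:five} hold with equality.

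Two further constraints are
\[
(2:L\to M)\quad L([HL]+[ML]_{12})\ge M[HL]_1,\qquad
(1:L\to M)\quad L[LL]\ge M[LL]_3 .
\]
In the limit they read $25.37>24.22$ and $26.38>0.27$, after rounding. The deviations $(1:L\to H)$, $(2:L\to H)$ and $(2:M\to H)$ make no sales, and $S_2$ is never told $H$. This accounts for all twelve constraints, so the mechanism is feasible.

\textbf{Gain.} The integrand $\theta G'-G=-u-\theta q$ is bounded. It is $O(\eps)$ below $\ell_\infty$, zero on the pool, and equal to $-Q_0$ on the top group. By Lemma \ref{lem:density}, $\Gamma\to s_0/(2k)$.

To bound $\Gamma^{\rm mon}$, take any IC and IR mechanism and let $\theta_0$ minimize its payoff function $G$. Below $\theta_0$ we have $\theta G'-G\le0$. Above $\theta_0$, write $G'(\theta)=\lambda([\theta_0,\theta])$ for a positive measure $\lambda$ of total mass at most $\frac12$. Then $\theta G'-G\le\int_{[\theta_0,\theta]}r\,d\lambda(r)$. Integrating against $f$ gives
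\[
\Gamma^{\rm mon}\le\frac12\sup_r\,rF([r,200])\le\frac s{2\kappa}+O(\eps).
\]
For the last step, Lemma \ref{lem:density} gives $rF([r,s))=O(\eps)$ when $r<s$, and $r(200-r)$ decreases for $r\ge s>100$.

Hence $\Gamma/\Gamma^{\rm mon}\to1$. Dividing $f$ by its total mass changes neither feasibility nor this ratio. The normalized gain tends to $s_0/(2(k+1))=8.81\ldots>8$. Taking $\eps$ small proves Theorem \ref{thm:asym}.\qed

\begin{thebibliography}{99}
\bibitem{BIL} F. Balestrieri, S. Izmalkov, and J. Leao. 2021. The market for surprises: Selling substitute goods through lotteries. \emph{Journal of the European Economic Association} 19(1), 509--535.
\bibitem{BDH} A. Bonatti, M. A. Dahleh, and T. Horel. 2026. Information design with elicitation and strategic coordination. arXiv:2302.12223.
\bibitem{BCKW} P. Briest, S. Chawla, R. Kleinberg, and S. M. Weinberg. 2015. Pricing lotteries. \emph{Journal of Economic Theory} 156.
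\bibitem{CDW} Y. Cai, N. R. Devanur, and S. M. Weinberg. 2016. A duality based unified approach to Bayesian mechanism design. In \emph{Proceedings of STOC}.
\bibitem{CY} J. Chen and T. Yamashita. 2025. The design of monopoly information broker. arXiv:2503.19539.
\bibitem{DDT} C. Daskalakis, A. Deckelbaum, and C. Tzamos. 2017. Strong duality for a multiple-good monopolist. \emph{Econometrica} 85(3).
\bibitem{DGSSW} N. R. Devanur, K. Goldner, R. R. Saxena, A. Schvartzman, and S. M. Weinberg. 2020. Optimal mechanism design for single-minded agents. arXiv:2002.06329.
\bibitem{FX} S. Fay and J. Xie. 2008. Probabilistic goods: A creative way of selling products and services. \emph{Marketing Science} 27(4), 674--690.
\bibitem{HN} S. Hart and N. Nisan. 2019. Selling multiple correlated goods: Revenue maximization and menu-size complexity. \emph{Journal of Economic Theory} 183.
\bibitem{K} K. Kuwahara. 2026. The capacity cost of informational screening. arXiv:2609.39077.
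\bibitem{LNP} P. Lahr, A. Niemeyer, and M. Pycia. 2026. Complex menus in discriminatory pricing. arXiv:2611.07128.
\bibitem{Lu} D. G. Luenberger. 1969. \emph{Optimization by Vector Space Methods}. Wiley.
\bibitem{M81} R. B. Myerson. 1981. Optimal auction design. \emph{Mathematics of Operations Research} 6(1).
\bibitem{M82} R. B. Myerson. 1982. Optimal coordination mechanisms in generalized principal--agent problems. \emph{Journal of Mathematical Economics} 10, 67--81.
\bibitem{RZ} J. Riley and R. Zeckhauser. 1983. Optimal selling strategies: When to haggle, when to hold firm. \emph{Quarterly Journal of Economics} 98(2).
\end{thebibliography}

\appendix
\section{Remaining Proofs}

\begin{proof}[Proof of Lemma \ref{lem:compact}]
The payoff functions $G_j$ are nonnegative and $\frac12$-Lipschitz. They are uniformly bounded because the gain is at most $t-\min G_j$. Pass to a subsequence along which $G_j\to G$ uniformly and the lotteries converge weak-$*$ in $L^\infty$ to $\pi$. IC against type $\sigma$ reads
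\[
G(\theta)+\tfrac12\E_{\pi_\theta}\big[|\sigma-\delta|-|\theta-\delta|\big]\le G(\sigma).
\]
This inequality passes to the limit for almost every $\theta$ and all rational $\sigma$, and hence for all $\sigma$. Choose fees so that $w_\theta(\theta)=G(\theta)$. Give each type in the exceptional null set a limit of the contracts of nearby types. The resulting mechanism is IC and IR. The gain and slacks are integrals against the density of expressions linear in $(G,\pi)$ with bounded coefficients, so they converge.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:robust}]
(i) We first claim that the bound $1/n$ holds on some $L^1$-neighborhood of $f$, for some $\tau>0$. Otherwise, Lemma \ref{lem:compact} gives a feasible mechanism under $f$ with gain at least $1/n$. Its payoff function is a limit of maxima of $n+1$ affine functions with bounded coefficients, so it has at most $n$ thresholds. This contradicts Theorem \ref{thm:asym}(i).

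Next multiply $f$ on the top group by $1+\zeta$, for small $\zeta>0$, and renormalize. For the mechanism of Section \ref{sec:menu}, $X_2$ and $X_3$ become positive. So does $X_1$, because $z_1>y_1$. Choose $[MM]_1$, and then $[MM]_3$, slightly below the values in \eqref{eq:MM}, adjusting fees to keep the curves. All constraints in \eqref{eq:five} are now strict. The two constraints $L\to M$ remain strict, and the other five hold under every density. The mechanism is therefore feasible, with gain above $8$, on a neighborhood of the new density. For small $\zeta$, this neighborhood meets the first one.

(ii) Multiply $f$ on the top group by $1-\zeta$, where $0<\zeta<1$, and call the result $\tilde f$. Normalization does not affect the argument. For a mechanism feasible under $\tilde f$, equations \eqref{eq:sum} and \eqref{eq:key} give
\[
0\le\int B\tilde f=-\int(\D u-B)f-\zeta\int_{r_1}^{200}Bf
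\le-\int_{r_1}^{200}\big(\zeta\kappa(by+az)+(1-\zeta)(\beta+\gamma)h\big)f .
\]
So $y=z=h=0$ almost everywhere on the top group, and then every term in \eqref{eq:key} vanishes almost everywhere. Almost every top type thus has a constant curve that touches $u$ at $0$. Since $u$ is nonincreasing, it is constant, and $\Gamma\le0$. The uninformative mechanism remains feasible, so the optimal gain is zero.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:two}]
Let the prices be $L<H$, with $\Delta=H-L$. Take any nonincreasing $\tilde q:[0,2t]\to[0,1]$ that vanishes for $\theta\ge\Delta$ and satisfies
\begin{equation}\label{eq:two}
L\int\tilde qf\le\Delta\,F(\{\theta\ge\Delta\}).
\end{equation}
Give $HH$ to types $\theta\ge\Delta$. Give the others $HL$ with probability $\tilde q(\theta)$ and $LL$ otherwise. Choose fees so that $\tilde u=\tilde G-\theta/2$ is an integral of $-\tilde q$. After subtracting $\sigma/2$, each curve is a supporting line of $\tilde u$ up to $\Delta$ and is constant afterwards, so IC holds. The constraint $(1:H\to L)$ is \eqref{eq:two}, and no other deviation makes a sale. In particular, feasible mechanisms exist, and an optimal one exists by Lemma \ref{lem:compact}, whose proof applies to any finite price set.

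In an optimal mechanism, obedience of $S_2$ rules out $HH$ for almost all $\theta<\Delta$. The constraint $(1:H\to L)$ then implies \eqref{eq:two} for its allocation $q$. Let $\tilde q=\lfloor nq\rfloor/n$ and $\tilde u(\theta)=u(0)-\int_0^\theta\tilde q$, where $u=G-\theta/2$. The construction above uses at most $n+2$ contracts. Since $u\le\tilde u\le u+2t/n$, it is IR. Its gain is $-\int(\tilde u+\theta\tilde q)f\ge\Gamma-2t/n$.
\end{proof}

\end{document}
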